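\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,tcolorbox,hyperref}
\tcbset{boxsep=0mm,boxrule=0pt,colframe=white,arc=0mm,left=0.5mm,right=0.5mm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Accelerated Rate for Polyak's Heavy-Ball\\
on Convex Functions with H\"older Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polyak's Heavy-ball method dates from 1964, but the class of functions on which it can match Nesterov's rate is still not understood. Orvieto used an invariant of the St\"ormer--Verlet integrator to prove an $O(1/k^2)$ rate on convex quadratics. On general smooth convex functions, He and Zhang recently obtained $O(1/k^{3/2})$ with randomized parameters. We show that the full $O(1/k^2)$ rate extends from quadratics to every smooth convex function whose Hessian is H\"older continuous with exponent $\nu>1/2$. More precisely, for each $\nu\in[0,1]$ we construct a random schedule of positive step-sizes and momenta, drawn before the run, under which the error is $O(LR^2/k^2)+\tO(HR^{2+\nu}/k^{3/2+\nu})$ for all $k$, with high probability and in any dimension. Here $L$ is the smoothness constant, $H$ is the H\"older constant and $R$ bounds the initial distance to a minimizer. The schedule inserts rare soliton-shaped dips in the step-size. They preserve the Verlet invariant on quadratics up to a negligible error, and on other functions they make the energy errors cancel to first order.
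\end{abstract}

\section{Introduction}
We study the minimization of a convex function $f\in C^2(\R^d,\R)$ with a minimizer $q^*$ and minimum value $f^*$, starting from a point $q_0$. We assume that, for some $L,R>0$, $H\ge0$, $\nu\in[0,1]$ and all $q,q'$,
\begin{equation}
\nabla^2f(q)\preceq LI,\qquad
\|\nabla^2f(q)-\nabla^2f(q')\|\le H\|q-q'\|^\nu,\qquad
\|q_0-q^*\|\le R.
\label{eq:class}
\end{equation}
Matrices carry the operator norm. Convex quadratics are the case $H=0$.

\subsection{Acceleration without a shifted gradient}
Nesterov's method~\cite{nesterov} reaches the error $O(LR^2/k^2)$ after $k$ gradient evaluations. In high dimension this is optimal already for quadratics~\cite{ny}. The method combines momentum with a gradient taken at an extrapolated point. Polyak's earlier Heavy-ball method~\cite{polyak} uses momentum alone:
\begin{equation*}
\tag{\texttt{HB}}
q_{k+1}=q_k+\beta_k(q_k-q_{k-1})-\eta_k\nabla f(q_k),\qquad q_{-1}=q_0.
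\end{equation*}
Building on Flammarion and Bach~\cite{fb}, Orvieto~\cite[Theorem~1]{orvieto} found a Lyapunov function for the parameters
\begin{equation*}
\tag{\texttt{HB}$r$}
\beta_k=\frac{k-1}{k+r-1},\qquad \eta_k=h^2\,\frac{k+(r-2)/2}{k+r-1}.
\end{equation*}
It gives the rate $O(1/k^2)$ on convex quadratics whenever $r\ge2$ and $h^2<4/L$. The argument rests on a modified energy that the St\"ormer--Verlet integrator conserves exactly when the Hessian is constant.

\subsection{Letting the Hessian vary}
This result does not carry over to the whole smooth convex class. Goujaud, Taylor and Dieuleveut~\cite{gtd} ruled out acceleration with constant parameters on smooth strongly convex functions. Ma and Zhang~\cite{mz} ruled out Nesterov's last-iterate rate for classical Heavy-ball with deterministic, time-varying parameters on smooth convex functions. With randomized parameters, He and Zhang~\cite{hz} proved the rate $O(1/k^{3/2})$ on that class. Our question lies between these results and the quadratic case:
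\begin{center}
\textit{How rough may the Hessian be if Heavy-ball is to converge like $1/k^2$?}
\end{center}
A heuristic count suggests an answer. Around iteration $n$, steps have length about $R/n$. The variation of the Hessian then causes a relative energy error $\eps\approx h^2H(R/n)^\nu$ per step. If we add $n$ such errors in absolute value, we need $n\eps\lesssim1$, and for constant $h$ this means $\nu=1$. If the errors were centered, $n\eps^2\lesssim1$ would be enough, and the requirement would drop to $\nu\ge1/2$.

The difficulty is to center the errors without losing the quadratic invariant. Changing the step-size changes the invariant, so independent random step-sizes create energy errors even when $H=0$.

\subsection{Contributions}
We resolve this difficulty in two steps.
\begin{enumerate}
\item In Section~\ref{sec:blocks} we construct blocks of Verlet steps with positive coefficients, indexed by a \emph{real} length $\tau$. On every convex quadratic with suitably bounded Hessian, a block acts as the time-$\tau$ map of one fixed Hamiltonian flow, up to a negligible error. It costs only $O(\tau)$ gradients.
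\item In Section~\ref{sec:main} we draw the lengths at random and add friction. The result is an instance of \texttt{HB} that satisfies, with high probability,
\[
f(q_k)-f^*=O\!\left(\frac{LR^2}{k^2}\right)+\tO\!\left(\frac{HR^{2+\nu}}{k^{3/2+\nu}}\right)\qquad\text{for all }k\ge1,
\]
where $\tO$ hides logarithms. For $\nu>1/2$ this is the optimal rate, and its leading term does not involve $H$. For every $\nu>0$ the exponent is larger than the exponent $3/2$ of~\cite{hz}.
\end{enumerate}

\paragraph{Recent related works.}
The two closest works are~\cite{hz} and~\cite{orvieto26}. Speeding up Heavy-ball by randomizing its time grid is the idea of He and Zhang~\cite{hz}, whose bound needs no assumption on the Hessian. Random clocks also appear in the continuized version of Nesterov's method~\cite{even}. Orvieto~\cite{orvieto26} balances the error in a modified Verlet energy against friction, for constant parameters and $\mu$-strongly convex functions. With the derivative bounds and the initial error fixed, he halves the error in $O((L/\mu)^{3/4})$ iterations when the Hessian is Lipschitz, and in $\tO(\sqrt{L/\mu})$ iterations under factorial bounds on all higher derivatives. Wang et al.~\cite{wang} study a class of Polyak--\L ojasiewicz functions. Marumo and Takeda~\cite{mt} use H\"older Hessians to find stationary points of non-convex functions with a restarted Heavy-ball method. Finally, gaining one half in the exponent through randomization is familiar from Bakhvalov's work on quadrature~\cite{bakhvalov}.

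\section{From quadratic invariants to Verlet blocks of real length}
\label{sec:blocks}
Given a potential $\varphi$, a \emph{step} with coefficients $(a,b)$ maps $(x,v)$ to
\[
v^+=v-b\nabla\varphi(x),\qquad x^+=x+av^+.
\]
The step is \emph{plain} if $a=b=1$, which is the St\"ormer--Verlet method. In this section $\varphi(x)=\lambda x^2/2$ with $x\in\R$ and $\lambda\in[0,1]$, so each step is a $2\times2$ matrix of determinant one. We compute for $\lambda>0$. All bounds are uniform in $\lambda$ and extend to $\lambda=0$ by continuity. Throughout the paper, $C$ and the constants in $O(\cdot)$ are absolute.

\subsection{The flow of the invariant}
As shown in~\cite{orvieto}, a plain step conserves $I_\lambda=\frac12(v^2+\lambda x^2-\lambda xv)$. The Hamiltonian vector field $(\partial_vI_\lambda,-\partial_xI_\lambda)$ has the matrix
\[
J_\lambda=\begin{pmatrix}-\lambda/2&1\\-\lambda&\lambda/2\end{pmatrix}.
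\]
Write $\lambda=4\sin^2\alpha$ with $0<\alpha\le\pi/6$. Then $J_\lambda^2=-\sin^2(2\alpha)I$, so $\|e^{sJ_\lambda}\|\le1+2|s|$ for real $s$. The vector $\mathbf e=(1,\ii\sqrt\lambda e^{-\ii\alpha})$ satisfies $J_\lambda\mathbf e=\ii\sin(2\alpha)\mathbf e$. The plain step equals $\cos(2\alpha)I+J_\lambda$, so it multiplies $\mathbf e$ by $e^{2\ii\alpha}$. Define
\begin{equation}
G(c,\lambda)=\frac{2\arctan(c\tan\alpha)}{\sin2\alpha}
=\frac4{4-\lambda}\sum_{m\ge0}\frac{c^{2m+1}}{2m+1}\Big(\frac{-\lambda}{4-\lambda}\Big)^m.
\label{eq:G}
\end{equation}
The series is analytic and bounded for complex $|c|\le3/2$ and $|\lambda|\le1$, and $G(c,0)=c$. In this notation the plain step is $\exp(G(1,\lambda)J_\lambda)$.

\subsection{Dips that preserve the invariant}
For $c\in(0,1)$ and $m\in\mathbb Z$, set
\[
u_m=-c\tanh(m\operatorname{artanh}c),\qquad \ell_m=\frac{1-c^2}{1-u_m^2}.
\]
The \emph{dip} of depth $c$ and half-width $N$ consists of the $2N$ steps $(a_l,b_l)=(\ell_{2l+1},\ell_{2l})$, $-N\le l<N$. Since $|u_m|\le c$, and $|u_m|\ge c^2$ for $m\ne0$, we have $\frac12\le a_l\le1$ and $0<b_l\le1$.

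This profile is classical. It is the one-soliton solution of the Kac--van Moerbeke lattice~\cite{kvm}, which corresponds to a reflectionless Jacobi matrix~\cite{teschl}. We verify directly what we need. Call a quadratic form \emph{regular} if it can be written as
\begin{equation}
\tfrac12(v^2+\lambda x^2)+O(\lambda)\,v^2+O(\lambda^2)\,x^2+O(\lambda)\,xv.
\label{eq:regular}
\end{equation}

\begin{lemma}\label{lem:dip}
A dip has the following properties.
\begin{enumerate}
\item[(i)] Every product of consecutive steps has norm $O(N^2)$. Up to errors $O(N^2e^{-cN})$, the product of all steps is $\exp\big((2NG(1,\lambda)-G(c,\lambda))J_\lambda\big)$, and $\sum_lb_l$ is $2N-c$.
\item[(ii)] There are regular forms $I^{(l)}$, $-N\le l\le N$, such that $I^{(l)}(x_l,v_l)$ is constant along every trajectory. The coefficients of $I^{(-N)}-I_\lambda$ are $O(e^{-cN})$.
\end{enumerate}
\end{lemma}
\begin{proof}
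The addition formula for $\tanh$ gives $u_{m\pm1}=(u_m\mp c^2)/(1\mp u_m)$. Hence
\begin{equation}
u_{m+1}-u_{m-1}=2(\ell_m-1),\qquad u_{m+1}+u_{m-1}=2\ell_mu_m.
\label{eq:u}
\end{equation}
Put $y_m=e^{\ii m\alpha}(\cos\alpha+\ii u_m\sin\alpha)$. By~\eqref{eq:u}, $y_{m+1}-y_{m-1}=\ii\sqrt\lambda\,\ell_my_m$. This says that $Z_l=(y_{2l},\ii\sqrt\lambda\,y_{2l-1})$, $l\in\mathbb Z$, is a complex trajectory of the steps $(\ell_{2l+1},\ell_{2l})$.

Let $Y_l$ be the real matrix with columns $\operatorname{Re}Z_l$ and $\operatorname{Im}Z_l/\sqrt\lambda$. Since $|y_m|\le1$ and $|\operatorname{Im}y_m|\le(|m|+1)\sin\alpha$, we have $\|Y_l\|=O(N)$ for $|l|\le N$. The determinant $\det Y_l=\operatorname{Re}(y_{2l}\bar y_{2l-1})$ does not depend on $l$. Letting $l\to\infty$ shows that it equals $\Delta\cos\alpha\ge\frac12$, where $\Delta=\cos^2\alpha+c^2\sin^2\alpha$. Products of consecutive steps have the form $Y_{l'}Y_l^{-1}$, which gives the norm bound.

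At $l=\pm N$, replace the values $u_m$ by their limit $\mp c$. This changes $Y_{\pm N}$ by $O(e^{-cN})$ and turns $Z_{\pm N}$ into
\[
\sqrt\Delta\,\exp\big(\pm\ii(2N\alpha-\arctan(c\tan\alpha))\big)\,\mathbf e.
\]
The formula for the full product follows. The formula for $\sum_l b_l$ follows by telescoping the first identity in~\eqref{eq:u}.

For (ii), the determinant formed by $Z_l$ and any other trajectory is constant in $l$. Its squared modulus, divided by $2\Delta$, is
\[
I^{(l)}(x,v)=\frac{|y_{2l}|^2v^2+\lambda|y_{2l-1}|^2x^2-2\sqrt\lambda\operatorname{Im}(y_{2l}\bar y_{2l-1})\,xv}{2\Delta}.
\]
This form is regular, because $|y_m|^2$ and $\Delta$ are $1+O(\lambda)$ and $\operatorname{Im}(y_{2l}\bar y_{2l-1})=O(\sqrt\lambda)$. It becomes $I_\lambda$ when $u_{2l}$ and $u_{2l-1}$ are replaced by $c$.
\end{proof}

\subsection{Blocks of prescribed length}
A dip shifts the phase of each oscillator by an amount that depends on $\lambda$. We now combine dips so that the total phase is proportional to a prescribed real number, for all $\lambda$ at once.

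From here on $n\ge n_0$ is an integer, where $n_0$ is a sufficiently large absolute constant. We write $\tO(y)$ for a quantity of norm at most $(\log n)^Cy$. Set
\[
D=\lceil40\log n\rceil,\qquad N=D^{10},\qquad \kappa=D^{-13},\qquad T=D^{17}.
\]
For a function $P$ on $[0,1]$, let $\overline P=\frac1\pi\int_0^\pi P(\frac{1+\cos\vartheta}2)\,d\vartheta$. Given $\tau\in[T,2T]$, put
\[
\tau'=\frac{\tau}{1-\kappa/2},\qquad K=\lceil\tau'\rceil,\qquad M=\lceil\kappa\tau'\rceil\in[D^4,3D^4].
\]

\begin{lemma}\label{lem:quad}
There are $c_1,\dots,c_M\in[\frac1{16M^2},1)$, measurable in $\tau$, such that every polynomial $P$ of degree at most $D$ with $P(0)=0$ satisfies
\begin{equation}
\sum_{j=1}^MP(c_j)=\kappa\tau'\,\overline P+(K-\tau')P(1).
\label{eq:quad}
\end{equation}
\end{lemma}
\begin{proof}
Write $c=(1+\cos\vartheta)/2$. The functions $\cos k\vartheta-(-1)^k$, $1\le k\le D$, span the polynomials in question. So we must solve
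\[
\sum_j\cos k\vartheta_j=\chi_k:=(M-\kappa\tau')(-1)^k+(K-\tau')(1-(-1)^k),\qquad 1\le k\le D.
\]
Note that $|\chi_k|\le2$. Let $\vartheta_j^0=\pi(j-\frac12)/M$, and try $\vartheta_j=\vartheta_j^0+\sum_{l=1}^D\zeta_l\sin l\vartheta_j^0$. For $1\le k,l\le D$, the sum $\sum_j\cos k\vartheta^0_j$ vanishes, and $\sum_j\sin k\vartheta^0_j\sin l\vartheta^0_j$ equals $M/2$ if $k=l$ and $0$ otherwise. Taylor's formula therefore gives
\[
\sum_j\cos k\vartheta_j=-\tfrac12kM\zeta_k+R_k(\zeta),\qquad
|R_k|\le\tfrac12Mk^2\|\zeta\|_1^2,\quad|\partial_lR_k|\le Mk^2\|\zeta\|_1.
\]
Consider the map $\zeta\mapsto\big(2(R_k(\zeta)-\chi_k)/(kM)\big)_{k\le D}$ on the ball $\|\zeta\|_1\le5D/M$. Its values have norm at most $25D^4/M^2+4D/M\le5D/M$, and its Lipschitz constant is at most $10D^3/M<1$. Its fixed point solves the equations and is piecewise continuous in $\tau$.

Finally, $|\vartheta_j-\vartheta_j^0|\le D\|\zeta\|_1\sin\vartheta_j^0\le\frac12\sin\vartheta_j^0$. Thus $\vartheta_j\in[\frac\pi{4M},\pi-\frac\pi{4M}]$, which gives the range of $c_j$.
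\end{proof}

The \emph{block} $B(\tau)$ consists of the dips of depths $c_1,\dots,c_M$ and half-width $N$, followed by $K-2NM$ plain steps. It has between $T$ and $3T$ steps, of which at most $6D^{14}$ belong to dips. Define
\[
g(\lambda)=\frac{G(1,\lambda)-\kappa\overline{G(\cdot,\lambda)}}{1-\kappa/2}.
\]
This function does not depend on $\tau$. It is analytic and bounded on the unit disc, and $g(0)=1$.

\begin{tcolorbox}
\begin{proposition}\label{prop:block}
Let $\tau\in[T,2T]$ and $\lambda\in[0,1]$. Let $(a_l,b_l)_{0\le l<K}$ be the steps of $B(\tau)$, and let $P_l$ be the product of the first $l$ of them. Then $P_l$ and $P_l^{-1}$ are $\tO(1)$, and
\[
P_K=\exp\big(\tau g(\lambda)J_\lambda\big)+O(n^{-20}),\qquad\sum_lb_l=\tau+O(n^{-20}).
\]
Each form $g(\lambda)I_\lambda\circ P_l^{-1}$ is regular, up to errors $O(n^{-20})$ in its coefficients.
\end{proposition}
\end{tcolorbox}
\begin{proof}
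Since $c_jN\ge D^2/144$, the errors in Lemma~\ref{lem:dip} are $O(n^{-27})$. The matrices $e^{sJ_\lambda}$ commute and grow at most linearly in $s$. Hence a product of $\tO(1)$ complete dips and plain steps is within $\tO(n^{-27})$ of the corresponding matrix $e^{sJ_\lambda}$, which preserves $I_\lambda$. Each $P_l$ is such a product followed by at most one incomplete dip. The norm bounds and the last claim now follow from Lemma~\ref{lem:dip} and $g(\lambda)=1+O(\lambda)$.

For the whole block, $s=KG(1,\lambda)-\sum_jG(c_j,\lambda)$. The disc $|c|\le3/2$ contains the Bernstein ellipse of $[0,1]$ with parameter $2$. By Bernstein's theorem~\cite[Theorem~8.2]{trefethen}, $G(\cdot,\lambda)$ is therefore within $O(2^{-D})=O(n^{-27})$ on $[0,1]$ of a polynomial of degree at most $D$. As $G(0,\lambda)=0$, we may take this polynomial to vanish at $0$. Then~\eqref{eq:quad} gives $s=\tau g(\lambda)+\tO(n^{-27})$. Taking $P(c)=c$ in~\eqref{eq:quad} gives $K-\sum_jc_j=\tau$, which yields the formula for $\sum_lb_l$.
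\end{proof}

\section{Accelerated Heavy-ball methods for H\"older Hessians}
\label{sec:main}

\subsection{A Heavy-ball method with random blocks and its guarantee}
Fix a failure probability $\delta\in(0,1)$. Let $r=2000$ and $\bar R=2000R$, and let $C_1$ be an absolute constant chosen in the proof. The constant $n_0$ is chosen after $C_1$.

The method runs in epochs $i=0,1,\dots$. Let $n_i'$ be the least integer $n\ge n_0$ with
\begin{equation}
\frac{n^{3/2+\nu}}{(\log n)^{C_1}}\ \ge\ 4^i\,\frac{H\bar R^\nu}{L}\sqrt{\log(e/\delta)}.
\label{eq:n}
\end{equation}
The left side is increasing for real $n\ge n_0$. Epoch $i$ has $n_i=\max\{2^in_0,n_i'\}$ iterations, and during it we set $h_k=2^i/(n_i\sqrt L)$. With $t_0=1/\sqrt L$ and $t_{k+1}=t_k+h_k$, the epoch covers the times from $2^i/\sqrt L$ to $2^{i+1}/\sqrt L$.

In epoch $i$ we use the blocks of Section~\ref{sec:blocks} with $n=n_i$. We draw fresh independent lengths $\tau_1,\tau_2,\dots$, uniformly from $[T,2T]$, and let $(a_k,b_k)$ run through the first $n_i$ steps of $B(\tau_1),B(\tau_2),\dots$. Starting from $p_0=0$, we iterate
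\begin{equation*}
\tag{\texttt{HB}$\tau$}
\begin{cases}
p_{k+1}=\dfrac{t_k}{t_k+rh_k}\,p_k-h_kb_k\nabla f(q_k),\\[2mm]
q_{k+1}=q_k+h_ka_k\,p_{k+1}.
\end{cases}
\end{equation*}
Eliminating $p_k$ shows that this is exactly \texttt{HB} with
\[
\beta_k=\frac{t_k}{t_k+rh_k}\cdot\frac{h_ka_k}{h_{k-1}a_{k-1}}\in(0,4]\quad(k\ge1),\qquad
\eta_k=h_k^2a_kb_k\in(0,1/L].
\]
The schedule depends only on $L,H,\nu,R,\delta$ and the random lengths. Dips occupy a vanishing fraction of the iterations. Away from dips and epoch boundaries, the step-size is $h_k^2$ and the momentum is that of \texttt{HB}$r$ at index $1+t_k/h_k$.

\begin{tcolorbox}
\begin{theorem}\label{thm:main}
There are absolute constants $C_1,n_0,C$ with the following property. Let $f\in C^2(\R^d,\R)$ be convex and satisfy~\eqref{eq:class}. With probability at least $1-\delta$, the iterates of \texttt{HB}$\tau$ satisfy, for all $k\ge1$,
\[
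f(q_k)-f^*\le C\,\frac{LR^2}{k^2}
+C\,\frac{HR^{2+\nu}\,(\log(k+2))^C\sqrt{\log(e/\delta)}}{k^{3/2+\nu}}.
\]
In particular, if $\nu>1/2$, then $\limsup_kk^2(f(q_k)-f^*)\le CLR^2$ on this event.
\end{theorem}
\end{tcolorbox}

Some comments on the statement follow.
\begin{itemize}
\item For $H=0$ the schedule does not depend on $\delta$, and we recover the $O(LR^2/k^2)$ rate of~\cite{orvieto} almost surely. For $\nu>1/2$, the non-quadratic part of $f$ contributes only a lower-order term.
\item The bound concerns every iterate, needs no horizon, and does not depend on $d$.
\item The wider class has a price. The theorem of~\cite{orvieto} is deterministic, has small constants, and covers all $r\ge2$ and $h^2<4/L$. Our constants are very large, and our momentum may exceed one at dips and epoch boundaries. For $\nu=0$ we do not improve the exponent of~\cite{hz}.
\end{itemize}

\subsection{Proof of the theorem}
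Fix an epoch and condition on the earlier ones. Write $n$ for its length and $h$ for its value of $h_k$, and renumber its states as $k=n,\dots,2n$, so that $t_k=kh$. We rescale by
\[
x=\frac n{\bar R}(q-q^*),\qquad v=\frac{nh}{\bar R}\,p,\qquad
\varphi(x)=\frac{n^2h^2}{\bar R^2}(f(q)-f^*).
\]
With $\gamma_k=r/(k+r)$, the state $z_k=(x_k,v_k)$ obeys
\begin{equation}
v_{k+1}=(1-\gamma_k)v_k-b_k\nabla\varphi(x_k),\qquad x_{k+1}=x_k+a_kv_{k+1}.
\label{eq:scaled}
\end{equation}
We have $0\preceq\nabla^2\varphi\preceq n_0^{-2}I$, and hence $\|\nabla\varphi\|^2\le2n_0^{-2}\varphi$. By~\eqref{eq:n}, the H\"older constant $h^2H(\bar R/n)^\nu$ of $\nabla^2\varphi$ is at most
\[
\eps:=\max\Big\{\frac{(\log n)^{-C_1}}{\sqrt{n\log(e/\delta)}},\ n^{-2}\Big\}.
\]
The estimates written with $\tO$ use only $n^{-2}\le\eps\le n^{-1/2}$, so their exponents do not depend on $C_1$. Put
\[
\eps'=\eps+1/n,\qquad\theta_n=(\log n)^{-3},\qquad E_k=\varphi(x_k)+\tfrac12\|v_k\|^2.
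\]
A state is \emph{good} if $\varphi(x)\le1$, $\|v\|\le1$ and $\|x\|\le n$.

Our Lyapunov function follows the pattern of~\cite{sbc,orvieto}. It is $V_k=V_k^1+V_k^2$, where
\begin{equation}
V_k^1=\sigma_k\widehat E_k,\qquad \sigma_k=\frac{k^4}{2n^4},\qquad
V_k^2=\frac{50}{n^2}\Big(k\ip{x_k}{v_k}+\frac{r-1}2\|x_k\|^2\Big),
\label{eq:V}
\end{equation}
and $\widehat E_k$ is a modified energy defined below. We begin with $V_k^2$. This is where the positivity of the coefficients matters.

\begin{lemma}\label{lem:V2}
If $n\le k<2n$ and $z_k$ is good, then
\[
V^2_{k+1}-V^2_k\le\frac{300\|v_k\|^2-25\varphi(x_k)}n+\frac Cn\,\mathbf 1\{\text{step $k$ belongs to a dip}\}.
\]
\end{lemma}
\begin{proof}
Expanding $x_{k+1}$ shows that $\frac{n^2}{50}(V^2_{k+1}-V^2_k)$ equals
\[
\big(k+1+(r-1)a_k\big)\ip{x_k}{v_{k+1}}-k\ip{x_k}{v_k}
+\Big((k+1)a_k+\frac{r-1}2a_k^2\Big)\|v_{k+1}\|^2.
\]
By convexity and $b_k>0$, we have $\ip{x_k}{v_{k+1}}\le\frac k{k+r}\ip{x_k}{v_k}-b_k\varphi(x_k)$. For a plain step, the display is thus at most $(k+r)(\|v_{k+1}\|^2-\varphi(x_k))$. In a dip the same bound holds after adding $r|\ip{x_k}{v_k}|+(k+r)\varphi(x_k)\le Cn$. To conclude, use $\|v_{k+1}\|^2\le2\|v_k\|^2+\varphi(x_k)/2$ and $n\le k+r\le3n$.
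\end{proof}

To define $\widehat E_k$, we approximate $\varphi$ locally by quadratics. It is convenient that all of them be centered at the origin. For this purpose, until the end of the proof of Lemma~\ref{lem:energy}, we identify the state $(x,v)$ with $((x,n^5),(v,0))\in\R^{d+1}\times\R^{d+1}$, and let $\varphi$ ignore the last coordinate. Goodness still refers to the original coordinates.

Let $z^\circ=(x^\circ,v^\circ)$ be good. Put $y^\circ=\nabla\varphi(x^\circ)+\eps e_{d+1}$, and let $\Pi$ be the orthogonal projector onto $(x^\circ)^\perp$. The \emph{model built at $z^\circ$} is
\[
Q(x)=\tfrac12\ip x{Ax}+Q(0),\qquad
A=\Pi\nabla^2\varphi(x^\circ)\Pi+\frac{y^\circ(y^\circ)^\top}{\ip{y^\circ}{x^\circ}},
\]
where $Q(0)$ is chosen so that $Q(x^\circ)=\varphi(x^\circ)$. Convexity gives $\ip{y^\circ}{x^\circ}\ge\eps n^5\ge n^3$. Also $\|\nabla^2\varphi(x^\circ)x^\circ\|\le n$ and $\|x^\circ\|\ge n^5$. Therefore
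\begin{equation}
Ax^\circ=y^\circ,\qquad\|A-\nabla^2\varphi(x^\circ)\|\le3n^{-4}+2n^{-3}\le\eps,\qquad0\preceq A\preceq2n_0^{-1/2}I.
\label{eq:model}
\end{equation}
With $g_1(\lambda)=(g(\lambda)-1)/\lambda$, the energy of the model and its Hamiltonian vector field are
\begin{equation}
\begin{aligned}
\cE(z)&=Q(x)+\tfrac12\ip v{g(A)v}-\tfrac12\ip{Ax}{g(A)v}+\tfrac12\ip{Ax}{g_1(A)Ax},\\
Xz&=\big(g(A)(v-Ax/2),\ g(A)(Av/2-Ax)\big).
\end{aligned}
\label{eq:cE}
\end{equation}
In an eigenbasis of $A$, the function $\cE-Q(0)$ is a sum of forms $g(\lambda)I_\lambda$, and $X$ is a direct sum of matrices $g(\lambda)J_\lambda$. So Proposition~\ref{prop:block} applies in operator norm to the products $P_l$ for the potential $Q$. A \emph{model trajectory} is a trajectory of the steps with potential $Q$ and no friction. We say that $z$ is \emph{near} $z^\circ$ if $z-z^\circ=\tO(1)$.

\begin{lemma}\label{lem:local}
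Let $\rho=\varphi-Q$, let $z=(x,v)$ be near $z^\circ$, and consider $\tO(1)$ consecutive blocks.
\begin{enumerate}
\item[(a)] At $x$, the quantities $\rho$, $\nabla\rho$ and $\nabla^2\rho$ are $\tO(\eps)$. Also, $Ax$ and $Xz$ are $\tO(1)$.
\item[(b)] The model trajectory from $z$, and the flow $e^{sX}z$ for $s=\tO(1)$, stay near $z^\circ$. After blocks of total length $s$ and $l$ steps of the next block, the trajectory of~\eqref{eq:scaled} from $z$ is at $P_le^{sX}z+\tO(\eps')$.
\item[(c)] Let $Q^\sharp$ be the model built at another good state near $z^\circ$. Then $\cE^\sharp-\cE$ and its gradient are $\tO(\eps)$ at $z$. The two model trajectories from $z$ differ by $\tO(\eps)$, and so do the two flows for $s=\tO(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from~\eqref{eq:model}, the H\"older bound and Taylor's formula.

By Proposition~\ref{prop:block}, all products of consecutive model steps in these blocks are $\tO(1)$. Variation of constants then gives the following principle: a forcing of size at most $\varsigma$ in each step moves a trajectory by $\tO(\varsigma)$. The same holds for the flow.

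The displacement of the model trajectory from $z$ is driven by the forcing $(a(v-bAx),-bAx)=\tO(1)$. The velocity of the flow is $e^{sX}Xz=\tO(1)$. Hence both stay near $z^\circ$. A step of~\eqref{eq:scaled} is a model step applied to $z_k+(0,F_k)$, where
\begin{equation}
F_k=-b_k\nabla\rho(x_k)-\gamma_kv_k.
\label{eq:F}
\end{equation}
As long as $z_k$ is within distance one of the model trajectory, $F_k=\tO(\eps')$. By induction on $k$, the distance is always $\tO(\eps')<1$. Replacing complete blocks by the flow costs $\tO(n^{-20}\|z\|)=\tO(n^{-15})$. This proves (b).

For (c), part (a) shows that $(Q^\sharp-Q)(x)$, $(A^\sharp-A)x$ and $A^\sharp-A$ are $\tO(\eps)$. The power series of $g$ and $g_1$ define Lipschitz maps on matrices of norm at most $1/2$. So~\eqref{eq:cE} gives $(\cE^\sharp-\cE)(z)=\tO(\eps)$ and $(X^\sharp-X)z=\tO(\eps)$. The remaining claims follow from the forcing principle.
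\end{proof}

The model must be updated as the iterates move, and each update changes the energy by $\tO(\eps)$. The next identity, of Christoffel--Darboux type, will show that these changes cancel against other terms.

\begin{lemma}\label{lem:switch}
In the setting of Lemma~\ref{lem:local}(c), let $x_l$ be the positions of the $Q$-trajectory from $z$ through $B(\tau)$. Then
\[
\sum_lb_l\,(Q^\sharp-Q)(x_l)=\int_0^\tau(\cE^\sharp-\cE)(e^{sX}z)\,ds+\tO(\eps^2).
\]
\end{lemma}
\begin{proof}
Let $\omega((x,v),(x',v'))=\ip x{v'}-\ip v{x'}$, and put $\Delta_0=Q^\sharp(0)-Q(0)=O(n^{10})$. Evaluate $\omega$ on the pair of model trajectories from $z$. It starts at zero, and step $l$ changes it by
\[
-b_l\ip{(A^\sharp-A)x_l}{x_l^\sharp}=-2b_l\big((Q^\sharp-Q)(x_l)-\Delta_0\big)+\tO(\eps^2).
\]
Here we used that $(A^\sharp-A)x_l$ and $x_l^\sharp-x_l$ are both $\tO(\eps)$.

Now evaluate $\omega$ on the two flows $\Gamma(s)$ and $\Gamma^\sharp(s)$ from $z$. We have $\omega(Xz_1,z_2)=\ip{\nabla\cE(z_1)}{z_2}$, and this expression is symmetric in $z_1,z_2$. Hence, in the same way,
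\[
\frac d{ds}\omega(\Gamma,\Gamma^\sharp)=-\ip{\nabla(\cE^\sharp-\cE)(\Gamma)}{\Gamma^\sharp}
=-2\big((\cE^\sharp-\cE)(\Gamma)-\Delta_0\big)+\tO(\eps^2).
\]
All states have norm $O(n^5)$. By Proposition~\ref{prop:block}, the two final values of $\omega$ therefore differ by $O(n^{-10})$, and $\Delta_0(\sum_lb_l-\tau)=O(n^{-10})$. The claim follows because $\eps^2\ge n^{-4}$.
\end{proof}

We can now prove the central estimate: apart from friction, the modified energy is almost constant during an epoch. Let $\bar k$ be the first index at which the state is not good, or $2n$ if that is smaller.

\begin{lemma}\label{lem:energy}
Suppose that $z_n$ is good. There are random numbers $\widehat E_k$ and $d_k$, $n\le k\le\bar k$, with
\begin{equation}
|\widehat E_k-E_k|\le\frac{E_k}2+\theta_n,\qquad d_k\ge\|v_k\|^2-\frac{E_k}{8r}-\theta_n,
\label{eq:compare}
\end{equation}
such that the residual $\xi_k=\widehat E_k-\widehat E_n+\sum_{m=n}^{k-1}\gamma_md_m$ satisfies
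\[
\mathbb P\Big(\max_{n\le k\le\bar k}|\xi_k|\le\theta_n\Big)\ge1-\frac\delta n.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: definitions.}
For this proof, continue the blocks and the recursion~\eqref{eq:scaled} past the end of the epoch. We say that block $m+1$ starts at the clock time $S_m=\tau_1+\dots+\tau_m$. Let $W=D^2T$. \emph{Window} $j\ge0$ consists of the blocks that start in $[jW,(j+1)W)$, and it has $\tO(1)$ steps. Let $s_j\in[jW,jW+2T]$ be the clock time at which its first block starts. Let $z^{(j)}$ be the state at that moment, and let $\cF_j$ be generated by the lengths of all earlier blocks.

In window $j\ge1$ we use the model $Q_j$ built at $z^{(j-1)}$, one window in advance. We set $Q_0=Q_1$, and write $\rho_j,\cE_j,X_j$ for the associated objects. Up to time $\bar k$, all these models are built at good states. If iteration $k$ is step $l$ of a block in window $j$, define
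\[
\widehat E_k=\cE_j(P_l^{-1}z_k),\qquad
\widehat v_k=\nabla_v(\cE_j\circ P_l^{-1})(z_k),\qquad d_k=\ip{\widehat v_k}{v_k},
\]
where $P_l$ is computed for $Q_j$. Let $A$ be the Hessian of $Q_j$. The last claim of Proposition~\ref{prop:block} gives
\begin{align*}
\widehat E_k&=Q_j(x_k)+\tfrac12\|v_k\|^2+O\big(\|A\|\|v_k\|^2+\|Ax_k\|^2+\|Ax_k\|\|v_k\|+n^{-10}\big),\\
\widehat v_k&=v_k+O\big(\|A\|\|v_k\|+\|Ax_k\|+n^{-15}\big).
\end{align*}
By Lemma~\ref{lem:local}, $Q_j(x_k)=\varphi(x_k)+\tO(\eps)$ and $Ax_k=\nabla\varphi(x_k)+\tO(\eps)$. Thus $\widehat E_k-E_k$ and $d_k-\|v_k\|^2$ are both $O(n_0^{-1/2})E_k+\tO(\eps)$. This proves~\eqref{eq:compare}.

\medskip\noindent\emph{Step 2: the change over one window.}
A model step takes $P_l$ to $P_{l+1}$, so it leaves $P_l^{-1}z$ unchanged. Inside a block, only the forcing~\eqref{eq:F} changes the energy, and it does so by $\ip{\widehat v_k}{F_k}+O(\|F_k\|^2)$. Consequently
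\begin{equation}
\xi_{k+1}-\xi_k=-b_k\ip{\widehat v_k}{\nabla\rho_j(x_k)}+\tO(\eps'^2).
\label{eq:step}
\end{equation}
At the end of a block we reset $P_K$ to the identity. This costs $\tO(n^{-10})$, because the flow preserves $\cE_j$. At the end of the window we must also add the jump $(\cE_{j+1}-\cE_j)(z^{(j+1)})$.

For $j\ge1$, let $\Gamma_j(s)=e^{(s-s_{j-1})X_j}z^{(j-1)}$. Let $x_{j,l}(s,\tau)$ be the position component of $P_l\Gamma_j(s)$, for the block $B(\tau)$ and the model $Q_j$. Set
\[
w_j(s,\tau)=\sum_lb_l\,\rho_j(x_{j,l}(s,\tau)).
\]
The function $w_j$ is $\cF_{j-1}$-measurable. Both $w_j$ and $\partial_sw_j$ are $\tO(\eps)$ for $|s-jW|\le2W$.

Since $P_l$ preserves $\omega$, the Hamiltonian vector field of $\cE_j\circ P_l^{-1}$ is $P_lX_jP_l^{-1}$. So $\widehat v_k$ is the position component of $P_lX_jP_l^{-1}z_k$. In a block $B(\tau)$ that starts at clock time $s$, Lemma~\ref{lem:local}(b) therefore gives
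\[
x_k=x_{j,l}(s,\tau)+\tO(\eps'),\qquad\widehat v_k=\partial_sx_{j,l}(s,\tau)+\tO(\eps').
\]
Insert these in~\eqref{eq:step}, and use that $\nabla\rho_j$ and $\nabla^2\rho_j$ are $\tO(\eps)$. The block changes $\xi$ by $-\partial_sw_j(s,\tau)+\tO(\eps'^2)$. By Lemma~\ref{lem:local}(b) and (c), we may also replace $z^{(j+1)}$ by $\Gamma_{j+1}(s_{j+1})$ in the jump, at a cost $\tO(\eps'^2)$. Hence a complete window $j\ge1$ changes $\xi$ by $\Xi_j+\Theta_j+\tO(\eps'^2)$, where
\[
\Xi_j=-\sum_{m:\ jW\le S_m<(j+1)W}\partial_sw_j(S_m,\tau_{m+1}),\qquad
\Theta_j=(\cE_{j+1}-\cE_j)(\Gamma_{j+1}(s_{j+1})).
\]
We set $\Xi_j=0$ unless $z^{(j-1)}$ is good, and $\Theta_j=0$ unless $z^{(j-1)}$ and $z^{(j)}$ are both good. Then $\Xi_j$ and $\Theta_j$ are $\cF_{j+1}$-measurable and always $\tO(\eps)$.

\medskip\noindent\emph{Step 3: starting times are uniformly spread.}
Let $\E_\tau$ denote the average over a uniform $\tau\in[T,2T]$. Let $\psi(s,\tau)$ be a bounded $\cF_j$-measurable function that vanishes unless $W/2\le s-s_j\le3W$. We claim that
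\begin{equation}
\E\Big[\sum_m\psi(S_m,\tau_{m+1})\,\Big|\,\cF_j\Big]
=\frac2{3T}\int\E_\tau\psi(s,\tau)\,ds+O(n^{-2}\sup|\psi|).
\label{eq:renewal}
\end{equation}
The left side equals $\int\E_\tau\psi(s,\tau)\,U(s-s_j)\,ds$, where the renewal density $U$ is the sum of the densities of $S_1,S_2,\dots$. Since $W/T=D^2$, it is enough to show that $TU(Ts)\to2/3$ exponentially fast as $s\to\infty$.

This is a standard fact, and we recall the proof after scaling to $T=1$. For $s>2$ we have $U(s)=\int_1^2U(s-\tau)\,d\tau$. Fix $t\ge0$, and iterate this relation until the argument first enters $(t,t+2]$. This writes $U(s)$, for $s>t+2$, as an average of $U$ over that interval. At $y\in(t+1,t+2]$ the averaging measure has density $U(s-y)$. If $s\in(t+6,t+8]$, this density is at least $\inf_{[4,7]}U>0$. So the oscillation of $U$ on $(t,t+2]$ shrinks by a fixed factor whenever $t$ grows by $6$, and $U$ converges exponentially fast. By the elementary renewal theorem its limit is $1/\E\tau_1=2/3$.

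\medskip\noindent\emph{Step 4: the conditional means telescope.}
Put $\bar w_j(s)=\frac2{3T}\E_\tau w_j(s,\tau)$ and $t=(j+1)W$, and suppose that $z^{(j-1)}$ and $z^{(j)}$ are good. Applying~\eqref{eq:renewal} with $j-1$ in place of $j$ gives
\begin{equation}
\E[\Xi_j\mid\cF_{j-1}]=\bar w_j(jW)-\bar w_j(t)+\tO(\eps'^2).
\label{eq:meanXi}
\end{equation}
Next apply~\eqref{eq:renewal} to $\psi(s,\tau)=\mathbf1\{s<t\le s+\tau\}\,(\cE_{j+1}-\cE_j)(\Gamma_{j+1}(s+\tau))$. This gives
\[
\E[\Theta_j\mid\cF_j]=\frac2{3T}\,\E_\tau\int_0^\tau(\cE_{j+1}-\cE_j)(\Gamma_{j+1}(t+s))\,ds+\tO(\eps'^2).
\]
Use Lemma~\ref{lem:switch} with $Q=Q_{j+1}$, $Q^\sharp=Q_j$ and $z=\Gamma_{j+1}(t)$. Since $Q_{j+1}-Q_j=\rho_j-\rho_{j+1}$, the integral equals
\[
\sum_lb_l\,\rho_j(x_{j+1,l}(t,\tau))-w_{j+1}(t,\tau)+\tO(\eps^2).
\]
By Lemma~\ref{lem:local}(b) and (c), $x_{j+1,l}(t,\tau)=x_{j,l}(t,\tau)+\tO(\eps')$. So the first sum is $w_j(t,\tau)+\tO(\eps'^2)$. Adding~\eqref{eq:meanXi}, the terms $\bar w_j(t)$ cancel, and
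\begin{equation}
\E[\Xi_j\mid\cF_{j-1}]+\E[\Theta_j\mid\cF_j]
=\bar w_j(jW)-\bar w_{j+1}((j+1)W)+\tO(\eps'^2).
\label{eq:telescope}
\end{equation}

\medskip\noindent\emph{Step 5: concentration.}
The epoch has at most $n$ windows. Window $0$, a final incomplete window, and the two end terms of the telescoping sum~\eqref{eq:telescope} contribute $\tO(\eps')$ to $\xi_k$. Thus, for $k\le\bar k$,
\[
\xi_k=\sum_j\big(\Xi_j-\E[\Xi_j\mid\cF_{j-1}]\big)+\sum_j\big(\Theta_j-\E[\Theta_j\mid\cF_j]\big)+\tO(\eps'+n\eps'^2),
\]
where the sums run over the windows $j\ge1$ completed by time $k$. Since $n\eps^2\le(\log n)^{-2C_1}+n^{-3}$, the last term is at most $(\log n)^{-4}$ when $C_1$ is large enough.

Split the first sum according to the parity of $j$. We obtain three martingales, each with at most $n$ increments, and each increment is bounded by $(\log n)^C\eps$. If $\eps=n^{-2}$, they never exceed $(\log n)^{-4}$ in absolute value. Otherwise, the maximal Azuma--Hoeffding inequality bounds the probability that one of them does so by
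\[
6\exp\Big(-\frac1{2n\eps^2(\log n)^{2C+8}}\Big)
=6\exp\Big(-\tfrac12(\log n)^{2C_1-2C-8}\log(e/\delta)\Big)\le\frac\delta n,
\]
provided that $C_1\ge C+5$. Outside this event, $|\xi_k|\le4(\log n)^{-4}\le\theta_n$ for all $k\le\bar k$.
\end{proof}

It remains to combine the two parts of the Lyapunov function. We return to the coordinates in $\R^d$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $z_n$ is good and that the event of Lemma~\ref{lem:energy} occurs. For $n\le k<\bar k$ we have
\[
\tfrac12\le\sigma_k\le\sigma_{k+1}\le8,\qquad\sigma_{k+1}-\sigma_k\le\frac{16}n,\qquad
\frac r{6n}\le\sigma_{k+1}\gamma_k\le\frac{8r}n.
\]
Together with~\eqref{eq:compare}, these bounds give
\begin{align*}
V^1_{k+1}-V^1_k&=(\sigma_{k+1}-\sigma_k)\widehat E_k-\sigma_{k+1}\gamma_kd_k+\sigma_{k+1}(\xi_{k+1}-\xi_k)\\
&\le\frac{25E_k-\frac r6\|v_k\|^2+C\theta_n}n+\sigma_{k+1}(\xi_{k+1}-\xi_k).
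\end{align*}
Add the inequality of Lemma~\ref{lem:V2}. The terms in $\varphi(x_k)$ cancel, and the coefficient of $\|v_k\|^2/n$ is $312.5-r/6<0$. At most $12n/D^3\le n\theta_n$ steps of the epoch belong to dips. Summation by parts bounds the total contribution of the $\xi_k$ by $16\theta_n$. Therefore
\begin{equation}
V_k\le V_n+C\theta_n\qquad(n\le k\le\bar k).
\label{eq:upper}
\end{equation}
For a lower bound, note that $100\|x\|\|v\|/n\le\|v\|^2/16+40000\|x\|^2/n^2$, while $25(r-1)=49975$. Hence
\begin{equation}
V_k+8\theta_n\ \ge\ \tfrac14E_k+V_k^2\ \ge\ \tfrac1{16}\big(\varphi(x_k)+\|v_k\|^2+\|x_k\|^2/n^2\big).
\label{eq:lower}
\end{equation}
The second inequality in~\eqref{eq:lower} holds for any state.

To link the epochs, let $\Phi_i$ be the value, at the start of epoch $i$, of
\[
\frac1{\bar R^2}\Big[t^2\big(f(q)-f^*+\tfrac12\|p\|^2\big)+50\,t\ip{q-q^*}p+25(r-1)\|q-q^*\|^2\Big].
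\]
In the variables of epoch $i$, we have $\Phi_i=E_n+V_n^2$ and $\Phi_{i+1}=4E_{2n}+V^2_{2n}$. Suppose that $\Phi_i\le1/20$. Then $z_n$ is good by~\eqref{eq:lower}, and $V_n\le\Phi_i+\theta_n$ by~\eqref{eq:compare}. On the event of Lemma~\ref{lem:energy}, the bounds~\eqref{eq:upper} and~\eqref{eq:lower} show that $z_{\bar k}$ is good. So $\bar k=2n$, and every state of the epoch is good. Using~\eqref{eq:compare} once more,
\[
\Phi_{i+1}\le V_{2n}+8\theta_n\le\Phi_i+C(\log n_i)^{-3}.
\]
Initially $\Phi_0\le50000R^2/\bar R^2=1/80$. Since $n_i\ge2^in_0$, a large $n_0$ ensures that $\sum_iC(\log n_i)^{-3}\le1/80$ and $\sum_i1/n_i\le1$. By induction and a union bound, with probability at least $1-\delta$ all states of all epochs are good. On this event, every iterate $q$ of epoch $i$ satisfies
\begin{equation}
f(q)-f^*\le L\bar R^2/4^i.
\label{eq:epoch}
\end{equation}

Finally we return to the global numbering. If iteration $k\ge1$ lies in epoch $i$, then
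\[
2^i-1\le k\le2^{i+1}n_0+(i+1)n_i'.
\]
If $k\le2^{i+2}n_0$, the right side of~\eqref{eq:epoch} is at most $CLR^2/k^2$. Otherwise $y=k/(4(i+1))$ satisfies $n_0\le y\le n_i'-1$. By the minimality of $n_i'$ and monotonicity, $y$ violates~\eqref{eq:n}. This means that
\[
\frac{L\bar R^2}{4^i}\le\frac{H\bar R^{2+\nu}(\log k)^{C_1}\sqrt{\log(e/\delta)}}{y^{3/2+\nu}}.
\]
Since $i+1\le C\log(k+2)$, this is bounded by the second term in the theorem.
\end{proof}

\section{Conclusion}
The $O(1/k^2)$ rate of Heavy-ball on convex quadratics extends, under a random schedule with positive parameters, to all smooth convex functions whose Hessian is H\"older continuous with exponent above $1/2$. The proof keeps the Verlet invariant and randomizes only the timing of the steps. To first order, the energy error of a block is then a derivative with respect to its starting time, and these derivatives average out.

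The result concerns rates. Its constants are far too large for the schedule to be practical, and we report no experiments. We have not shown that the exponent $3/2+\nu$ is the best possible for Heavy-ball when $\nu<1/2$, nor that randomness is necessary when $\nu>0$.

\begin{thebibliography}{99}
\bibitem{bakhvalov} N.~S. Bakhvalov. On the approximate calculation of multiple integrals. \emph{J. Complexity} 31 (2015), 502--516. Russian original, 1959.
\bibitem{even} M.~Even et al. Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms. \emph{NeurIPS}, 2021.
\bibitem{fb} N.~Flammarion and F.~Bach. From averaging to acceleration, there is only a step-size. \emph{COLT}, 2015.
\bibitem{gtd} B.~Goujaud, A.~Taylor and A.~Dieuleveut. Provable non-accelerations of the heavy-ball method. \emph{Math. Program.}, 2025.
\bibitem{hz} C.~He and S.~Zhang. Heavy-ball method under randomized schedules. arXiv:2609.09743, 2026.
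\bibitem{kvm} M.~Kac and P.~van Moerbeke. On an explicitly soluble system of nonlinear differential equations related to certain Toda lattices. \emph{Adv. Math.} 16 (1975), 160--169.
\bibitem{mz} J.~Ma and J.~Zhang. A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656, 2026.
\bibitem{mt} N.~Marumo and A.~Takeda. Universal heavy-ball method for nonconvex optimization under H\"older continuous Hessians. \emph{Math. Program.}, 2024.
\bibitem{ny} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{nesterov} Y.~Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Soviet Math. Dokl.} 27 (1983), 372--376.
\bibitem{orvieto} A.~Orvieto. An accelerated Lyapunov function for Polyak's Heavy-ball on convex quadratics. arXiv:2301.05799, 2023.
\bibitem{orvieto26} A.~Orvieto. Heavy-ball acceleration beyond quadratics via Verlet energies. arXiv:2612.10227, 2026.
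\bibitem{polyak} B.~T. Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Comput. Math. Math. Phys.} 4(5) (1964), 1--17.
\bibitem{sbc} W.~Su, S.~Boyd and E.~J. Cand\`es. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. \emph{J. Mach. Learn. Res.} 17(153) (2016), 1--43.
\bibitem{teschl} G.~Teschl. \emph{Jacobi Operators and Completely Integrable Nonlinear Lattices}. AMS, 2000.
\bibitem{trefethen} L.~N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.
\bibitem{wang} J.-K. Wang, C.-H. Lin, A.~Wibisono and B.~Hu. Provable acceleration of heavy ball beyond quadratics for a class of Polyak--\L ojasiewicz functions when the non-convexity is averaged-out. \emph{ICML}, 2022.
\end{thebibliography}
\end{document}
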